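\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{The worst-case one-step rate of preconditioned steepest descent
with inexact implicit deflation for Hermitian-definite eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case result of one step of preconditioned steepest descent with implicit deflation (PSD-id) for a simple eigenvalue $\lambda_i$ of a Hermitian-definite pair of order $n$. The deflation vectors need not be eigenvectors; it suffices that their Ritz values lie below $\lambda_i$. For every current Ritz value in $(\lambda_i,\lambda_{n-1})$ that is not an eigenvalue, and every Hermitian preconditioner that yields descent directions at this value, the worst case over complex iterates equals the worst case of the best fixed step size. It is characterized by a linear matrix inequality in two real unknowns. This replaces the estimate of Cai, Bai, Pask and Sukumar by an equality. For Ritz values in $(\lambda_i,\lambda_{i+1})$ we also give closed-form estimates that need no further localization. With exact deflation, they strictly improve the estimate of Neymeyr and of Zhou, Bai, Cai and Neymeyr, unless the deflated preconditioner is a multiple of the shifted inverse used in that estimate. Local superlinear convergence with suitably shifted inverses is shown to persist under inexact deflation.
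\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ and $S$ be Hermitian matrices of order $n$, with $S$ positive definite. The eigenvalue problem
\begin{equation}\label{eq:ghep}
Hu=\lambda Su
\end{equation}
has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $S$-orthonormal eigenvectors $u_1,\dots,u_n$. The PSD-id method computes the smallest eigenpairs one after another. Given an approximation $(\lambda_{i;j},u_{i;j})$ of $(\lambda_i,u_i)$ with residual $r_{i;j}$, it applies the Rayleigh--Ritz procedure to the span of the $i-1$ vectors already computed, the vector $u_{i;j}$, and the preconditioned residual $K_{i;j}r_{i;j}$. We ask how much progress one such step is guaranteed to make. Throughout, we write
\[
\epsilon_{i;j}=\lambda_{i;j}-\lambda_i,\qquad g=\lambda_{i+1}-\lambda_i,\qquad g_n=\lambda_n-\lambda_i .
\]

\medskip

Two kinds of answer are known. The first goes back to Samokish \cite{samokish} and was developed by Ovtchinnikov \cite{ovt}. Cai, Bai, Pask and Sukumar \cite[Theorem~3.2]{cbps} extended it to PSD-id. Assuming that $u_1,\dots,u_{i-1}$ are known exactly and that the preconditioner is positive definite after deflation, they proved
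\begin{equation}\label{eq:cbps}
\epsilon_{i;j+1}\le
\left[\frac{\Delta+\tau\sqrt{\theta_{i;j}\epsilon_{i;j}}}
{1-\tau(\sqrt{\theta_{i;j}\epsilon_{i;j}}+\delta_{i;j}\epsilon_{i;j})}\right]^2\epsilon_{i;j},
\qquad \Delta=\frac{\Gamma-\gamma}{\Gamma+\gamma},\quad \tau=\frac{2}{\Gamma+\gamma},
\end{equation}
under the localization condition that the denominator in brackets is positive. Here $\gamma$ and $\Gamma$ are the extreme positive eigenvalues of $K_{i;j}M_0$, where $M_0=\sum_{k>i}(\lambda_k-\lambda_i)Su_ku_k^HS$, and
\[
\theta_{i;j}=\|S^{1/2}K_{i;j}M_0K_{i;j}S^{1/2}\|,\qquad \delta_{i;j}=\|S^{1/2}K_{i;j}S^{1/2}\|.
\]
The limiting factor $\Delta^2$ is the correct one, but \eqref{eq:cbps} is informative only for small errors.

The second kind is due to Neymeyr \cite[Theorem~1.2]{neymeyr} and was carried over to PSD-id by Zhou, Bai, Cai and Neymeyr \cite{zbcn}. Take a shift $\sigma=\lambda_i-s$ with $s>0$, and let $\kappa_\sigma$ be the ratio of the extreme eigenvalues of $K_{i;j}(H-\sigma S)$ after deflation. Under the same two assumptions, and for $\lambda_i<\lambda_{i;j}<\lambda_{i+1}$, the estimate reads
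\begin{equation}\label{eq:ney}
\frac{\epsilon_{i;j+1}}{g-\epsilon_{i;j+1}}\le
\left(\frac{\widehat\kappa_0-1}{\widehat\kappa_0+1}\right)^2\frac{\epsilon_{i;j}}{g-\epsilon_{i;j}},
\qquad \widehat\kappa_0=\kappa_\sigma\,\frac{g_n(g+s)}{g(g_n+s)} .
\end{equation}
It has analogues in the higher spectral intervals. It is sharp for the worst preconditioner with the given $\kappa_\sigma$, in the limit $\epsilon_{i;j}\to0$. For a particular preconditioner, its factor can be far above $\Delta^2$ for every shift.

For steepest descent without preconditioning, unimprovable estimates are given in \cite{ks,zb}. Explicit orthogonalization against previously computed eigenvectors is treated in \cite{knyazev}, and a recent analysis of a related iteration with prescribed step sizes is in \cite{aksv}. To our knowledge, the worst case of a PSD-id step for a given pair, a given general preconditioner and a given error has not been determined, even for $i=1$.

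\medskip

Our main result, Theorem~\ref{thm:exact}, determines it. We assume $\lambda_i<\lambda_{i+1}$ and allow any deflation vectors whose Ritz values are below $\lambda_i$. The value $\lambda_{i;j}$ may be any point of $(\lambda_i,\lambda_{n-1})$ that is not an eigenvalue. The preconditioner may be any Hermitian matrix that yields descent directions at this value. We show that the largest possible $\lambda_{i;j+1}$, over complex iterates, is the value guaranteed by the best fixed step size, and we characterize it by a linear matrix inequality. In this setting no one-step estimate based on these data can be smaller. In particular, this applies to \eqref{eq:cbps} and \eqref{eq:ney}.

For $\lambda_{i;j}<\lambda_{i+1}$ we add explicit results, all of which allow inexact deflation. Theorem~\ref{thm:closed} is a closed-form estimate that holds on the whole interval, and it leads to the convergence result in Theorem~\ref{thm:conv}. Theorem~\ref{thm:expand} gives the true coefficient of $\sqrt{\epsilon_{i;j}}$ in the worst-case factor, for a fixed preconditioner that is positive definite after deflation and has $\Delta>0$. Theorem~\ref{thm:shift} extends \eqref{eq:ney}, and for exact deflation it is strictly smaller whenever $\kappa_\sigma>1$.

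\medskip

Several ideas come from elsewhere. The equality of a max-min and a min-max has counterparts for linear systems \cite{gg}. In convex minimization, exact line searches have been analyzed by semidefinite programming and related to fixed steps in \cite{dgt,dt}. Optimization over a level set of the Rayleigh quotient is the framework of \cite{neymeyr}. Measuring progress in the quadratic form of $H-\lambda_{i;j}S$ is familiar from the analysis of the Jacobi--Davidson method \cite{notay}. The Rayleigh functional that we attach to a Schur complement is a standard tool for nonlinear eigenvalue problems \cite{vw}.

\medskip

Section~\ref{sec:alg} describes the method and eliminates the deflation vectors. Section~\ref{sec:analysis} contains the convergence results and the exact rate. Section~\ref{sec:opt} treats shift-and-invert preconditioners, section~\ref{sec:ex} gives two examples, and section~\ref{sec:concl} concludes. Inequalities between Hermitian matrices refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm.

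\section{Algorithm}\label{sec:alg}

Let the columns of $V\in\mathbb C^{n\times(i-1)}$ be the deflation vectors. We normalize them by $V^HSV=I$ and put $\Theta=V^HHV$. Our standing assumptions are that all preconditioners are Hermitian and that
\begin{equation}\label{eq:standing}
i\le n-2,\qquad \nu:=\lambda_{\max}(\Theta)<\lambda_i<\lambda_{i+1}.
\end{equation}
For $i=1$, the matrix $V$ is empty and $\nu=-\infty$. For $i>1$ we have $\nu\ge\lambda_{i-1}$, so $\lambda_i$ is simple.

We call $u\ne0$ \emph{admissible at the level} $\lambda>\nu$ if the residual $r=(H-\lambda S)u$ satisfies $[V\ u]^Hr=0$. The $i$th Ritz vector in any subspace containing $\subspan(V)$ is admissible, because its Ritz value is at least $\lambda_i$. Thus an admissible initial vector is obtained by one Rayleigh--Ritz projection, and all iterates of Algorithm~\ref{alg} are admissible. For $V=[u_1\ \cdots\ u_{i-1}]$, this is the algorithm of \cite{cbps}.

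\begin{algorithm}
\caption{PSD-id with deflation vectors $V$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V$, and $u_{i;0}$ admissible at the level $\lambda_{i;0}$ with $\|u_{i;0}\|_S=1$
\FOR{$j=0,1,\dots$}
\STATE $r_{i;j}=(H-\lambda_{i;j}S)u_{i;j}$; stop if $r_{i;j}=0$
\STATE $Z_j=[V\ \ u_{i;j}\ \ K_{i;j}r_{i;j}]$
\STATE let $(\lambda_{i;j+1},u_{i;j+1})$ be the $i$th Ritz pair in $\subspan(Z_j)$, with $\|u_{i;j+1}\|_S=1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Complete $V$ to an $S$-orthonormal basis $[V\ W]$. Put $N=n-i+1$ and $R=W^HHV$. Then $\|R\|=\|S^{-1/2}(HV-SV\Theta)\|$ is the residual norm of $V$, and exact deflation means $R=0$. For $t>\nu$, the leading block of
\begin{equation}\label{eq:block}
[V\ W]^H(H-tS)[V\ W]=\begin{bmatrix}\Theta-tI&R^H\\ R&W^HHW-tI\end{bmatrix}
\end{equation}
is negative definite. Its Schur complement is the $N$-by-$N$ matrix
\begin{equation}\label{eq:T}
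T(t)=W^HHW-tI+R(tI-\Theta)^{-1}R^H .
\end{equation}
For $\nu<\sigma\le\lambda_i$ we define
\[
c_\sigma=\frac{\|R\|^2}{(\lambda_i-\nu)\|R\|^2+(\sigma-\nu)^3}.
\]
If $R=0$, which includes the case $i=1$, we set $T(t)=W^HHW-tI$ for all real $t$, and $c_\sigma=0$ for all $\sigma\le\lambda_i$.

\begin{proposition}\label{prop:T}
\begin{itemize}
\item[(a)] For $t>\nu$, the matrix $T(t)$ has the same numbers of positive and of zero eigenvalues as $H-tS$, and $i-1$ fewer negative ones.
\item[(b)] $T'(t)\le-I$ and $T''(t)\ge0$ for $t>\nu$.
\item[(c)] The function $(1+c_\sigma(t-\lambda_i))T(t)$ is concave on $[\sigma,\infty)$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) is the inertia formula for Schur complements, and (b) follows by differentiating \eqref{eq:T}. For (c) we may assume $R\ne0$. With $c=c_\sigma$, the second derivative is $-2cI+2R\,\phi(\Theta)R^H$, where
\[
\phi(y)=\frac{1-c(\lambda_i-y)}{(t-y)^3}\le\frac{1-c(\lambda_i-\nu)}{(\sigma-\nu)^3}=\frac{c}{\|R\|^2}
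\qquad(y\le\nu,\ t\ge\sigma).
\]
Hence the second derivative is negative semidefinite.
\end{proof}

By (a), the matrix $M=T(\lambda_i)$ is positive semidefinite with a one-dimensional nullspace. By \eqref{eq:block}, this nullspace is spanned by $x_*=W^HSu_i$. By (b), for each $z\ne0$ the equation $z^HT(t)z=0$ has a unique root $t=\varrho(z)$ in $(\nu,\infty)$. This root is at least $\lambda_i$ and depends smoothly on $z$. For $t>\nu$,
\begin{equation}\label{eq:sign}
\varrho(z)-t\quad\mbox{has the sign of}\quad z^HT(t)z .
\end{equation}
When a single step is discussed, we abbreviate
\[
\lambda=\lambda_{i;j},\quad \epsilon=\epsilon_{i;j},\quad K=K_{i;j},\quad K^c=W^HSKSW,\quad G=T(\lambda).
\]

\begin{definition}
Let $\lambda\in(\lambda_i,\lambda_n)$ not be an eigenvalue. We call $K$ a {\rm descent preconditioner} at the level $\lambda$ if $r^HKr>0$ for the residual $r$ of every vector admissible at that level. Extending the terminology of \cite{cbps}, we call $K$ {\rm effectively positive definite} if $K^c>0$.
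\end{definition}

\begin{proposition}\label{prop:red}
Let $\lambda\in(\lambda_i,\lambda_n)$ not be an eigenvalue.
\begin{itemize}
\item[(a)] The map $u\mapsto x=W^HSu$ is a bijection from the vectors admissible at the level $\lambda$ onto $\{x\ne0:x^HGx=0\}$. Moreover, $r=SWGx$ and $r^HKr=x^HGK^cGx$. In particular, an effectively positive definite preconditioner is a descent preconditioner.
\item[(b)] If $K$ is a descent preconditioner, then $Z_j$ has full column rank. With $x=W^HSu_{i;j}$,
\begin{equation}\label{eq:step}
\lambda_{i;j+1}=\min\{\varrho(z):0\ne z\in\subspan\{x,K^cGx\}\}<\lambda .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(a) Write $u=Vv+Wx$. By \eqref{eq:block}, $V^Hr=0$ if and only if $v=(\lambda I-\Theta)^{-1}R^Hx$. In that case $W^Hr=Gx$, so $r=SWGx$ and $u^Hr=x^HGx$. The last claim holds because $G$ is nonsingular.

(b) Since $x^HGK^cGx>0=x^HGx$, the vectors $x$ and $K^cGx$ are linearly independent. The range of $Z_j$ is that of $[V\ Wx\ WK^cGx]$. For $t>\nu$, we have $\lambda_{i;j+1}\le t$ if and only if the compression of $H-tS$ to this range has at least $i$ nonpositive eigenvalues. After the block $\Theta-tI$ is eliminated, this means that $T(t)$ is not positive definite on $\subspan\{x,K^cGx\}$. Now \eqref{eq:sign} gives the equality in \eqref{eq:step}. Finally, for real $\mu$ and $z=\mu x-K^cGx$,
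\begin{equation}\label{eq:largemu}
z^HGz=-2\mu\,x^HGK^cGx+x^HGK^cGK^cGx,
\end{equation}
which is negative for large $\mu$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We use three classical facts.
\begin{itemize}
\item[(F1)] (Toeplitz--Hausdorff theorem \cite[Chap.~1]{hj}.) For Hermitian $A$ and $B$, the pairs $(x^HAx,x^HBx)$ form a convex set as $x$ ranges over the unit vectors of a complex subspace.
\item[(F2)] (S-lemma with an equality constraint; see \cite{pt}.) If $A$ and $B$ are Hermitian, $A$ is indefinite, and $x^HBx\le0$ whenever $x^HAx=0$, then $B\le\alpha A$ for some real $\alpha$.
\item[(F3)] (Danskin's theorem \cite{danskin}.) Suppose that $\chi(x,\omega)$ and $\partial_\omega\chi(x,\omega)$ are continuous, where $x$ ranges over a compact set and $\omega$ is real. Then the right and left derivatives of $\max_x\chi(x,\omega)$ are, respectively, the maximum and the minimum of $\partial_\omega\chi$ over the maximizers.
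\end{itemize}
To obtain (F2) from (F1), separate the convex cone of all pairs $(x^HAx,x^HBx)$ from the ray $\{(0,y):y>0\}$. The separating line is not vertical because $A$ is indefinite.

\subsection{Convergence results}\label{sec:conv}

In this subsection $\lambda_i<\lambda<\lambda_{i+1}$. Then $G$ is nonsingular with exactly one negative eigenvalue, and $x_*^HGx_*<0$. Hence there is a matrix $X=[\,x_*/|x_*^HGx_*|^{1/2}\ \ Y\,]$ such that
\[
X^HGX=J:=\diag(-1,I_{N-1}),\qquad X^HMX=\diag(0,D).
\]
In this basis we represent the preconditioner by
\[
L=X^HGK^cGX=\begin{bmatrix}w&h^H\\ h&L_{22}\end{bmatrix}.
\]
Up to scaling, the admissible vectors correspond to $x=X\hat x$ with $\hat x=(1,\xi)$ and $\|\xi\|=1$. For these vectors $r^HKr=\hat x^HL\hat x$, while $u_i^Hr=x_*^HGx$ does not depend on $\xi$. For a descent preconditioner we define the \emph{level condition number}
\begin{equation}\label{eq:kappa}
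\kappa_{i;j}=\frac{\max_{\|\xi\|=1}\hat x^HL\hat x}{\min_{\|\xi\|=1}\hat x^HL\hat x}
=\frac{\max_u\ r^HKr/|u_i^Hr|^2}{\min_u\ r^HKr/|u_i^Hr|^2},
\end{equation}
where $u$ ranges over the vectors admissible at the level $\lambda_{i;j}$. We also put
\[
\beta=\frac{(1+c_{\lambda_i}\epsilon)\,g}{g-\epsilon}.
\]
The first lemma bounds the progress of a step in terms of a single angle.

\begin{lemma}\label{lem:angle}
\begin{itemize}
\item[(a)] $\frac{g_n}{g_n-\epsilon}I\le D\le\beta I$.
\item[(b)] Let $K$ be a descent preconditioner, let $u_{i;j}$ correspond to $\hat x=(1,\xi)$, and put
\[
d=L_{22}\xi+h+(w+h^H\xi)\xi .
\]
Then $\xi^Hd=\hat x^HL\hat x>0$. In the basis $X$, the plane in \eqref{eq:step} is spanned by $(1,\xi)$ and $(0,d)$. If $\varphi$ is the angle between $\xi$ and $d$, then
\begin{equation}\label{eq:angle}
\frac{\epsilon_{i;j+1}}{\epsilon_{i;j}-\epsilon_{i;j+1}}\le\beta\tan^2\varphi .
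\end{equation}
Equality holds if $R=0$, $D\xi=\beta\xi$ and $Dd=\beta d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The convexity of $T$ and $T(\lambda_n)\le0$ give $G\le(1-\epsilon/g_n)M$, which implies the lower bound. By Proposition~\ref{prop:T}(c) with $c=c_{\lambda_i}$,
\[
(1+c\epsilon)G\ge\Big(1-\frac\epsilon g\Big)M+\frac\epsilon g(1+cg)T(\lambda_{i+1}).
\]
Thus $G-M/\beta$ is bounded below by a positive multiple of $T(\lambda_{i+1})$, and so has at most one negative eigenvalue. It is congruent to $\diag(-1,I-D/\beta)$. Hence $D\le\beta I$.

(b) The identity for $\xi^Hd$ is immediate. Since $X^{-1}=JX^HG$, we have
\[
X^{-1}K^cGx=JL\hat x=(0,d)-(w+h^H\xi)\hat x ,
\]
which identifies the plane. Every vector $\hat z=(\hat z_1,\hat z_2)$ in it satisfies
\begin{equation}\label{eq:plane}
\|\hat z_2\|\ge|\hat z_1|\sin\varphi ,
\end{equation}
and equality holds for $\hat z=(1,\xi-d\,(d^H\xi)/\|d\|^2)$. Let $z=X\hat z$ for this vector. Define $\vartheta\in[0,1)$ by $\vartheta/(1-\vartheta)=\beta\tan^2\varphi$, and let $t=\lambda_i+\vartheta\epsilon$. By convexity, $T(t)\le(1-\vartheta)M+\vartheta G$, so
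\[
z^HT(t)z\le(1-\vartheta)\beta\sin^2\varphi-\vartheta\cos^2\varphi=0 .
\]
Therefore $\lambda_{i;j+1}\le t$, which is \eqref{eq:angle}. Under the additional hypotheses, the form of $T(t)$ on the plane equals $((1-\vartheta)\beta+\vartheta)\|\hat z_2\|^2-\vartheta|\hat z_1|^2$. This is nonnegative by \eqref{eq:plane}, so $\lambda_{i;j+1}=t$.
\end{proof}

We now bound the angle. Here $e_1$ denotes the first coordinate vector of $\mathbb C^N$.

\begin{theorem}\label{thm:closed}
Assume \eqref{eq:standing} and $\lambda_i<\lambda_{i;j}<\lambda_{i+1}$.
\begin{itemize}
\item[(a)] Suppose that real numbers $E_\pm$ and $\gamma_\pm$ satisfy $E_->0$ and
\begin{equation}\label{eq:env}
E_-e_1e_1^H+\gamma_-J\ \le\ L\ \le\ E_+e_1e_1^H+\gamma_+J .
\end{equation}
Then $K$ is a descent preconditioner, $\kappa_{i;j}\le E_+/E_-$, and
\begin{equation}\label{eq:envbound}
\frac{\epsilon_{i;j+1}}{\epsilon_{i;j}-\epsilon_{i;j+1}}\le
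\beta\,\frac{(\gamma_+-\gamma_-)(E_+-E_-)}{4E_+E_-}.
\end{equation}
\item[(b)] For every descent preconditioner,
\begin{equation}\label{eq:kapbound}
\frac{\epsilon_{i;j+1}}{\epsilon_{i;j}-\epsilon_{i;j+1}}\le\beta\,\frac{(\kappa_{i;j}-1)^2}{4\kappa_{i;j}} .
\end{equation}
\item[(c)] Let $R=0$ and $\lambda_{i+1}=\lambda_{i+2}$. For every level in $(\lambda_i,\lambda_{i+1})$ and all numbers with $E_->0$ and $E_+-E_-\ge\gamma_+-\gamma_->0$, equality holds in \eqref{eq:envbound} for some $K$ satisfying \eqref{eq:env} and some admissible vector.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $\hat x^HJ\hat x=0$, the number $a=\hat x^HL\hat x$ lies in $[E_-,E_+]$ for every unit $\xi$. This proves the first two claims. Write $d=a\xi+b\zeta$, where $b\ge0$ and $\zeta$ is a unit vector orthogonal to $\xi$. Then $\tan\varphi=b/a$. For $\hat y=(0,\zeta)$ we have $\hat y^HL\hat x=b$ and $\hat y^HJ\hat x=0$. Compressing \eqref{eq:env} to $[\hat x\ \hat y]$ gives
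\[
\begin{bmatrix}E_-&0\\0&\gamma_-\end{bmatrix}\le
\begin{bmatrix}a&b\\b&m\end{bmatrix}\le
\begin{bmatrix}E_+&0\\0&\gamma_+\end{bmatrix},\qquad m=\hat y^HL\hat y .
\]
If $b=0$, then \eqref{eq:envbound} follows at once from \eqref{eq:angle}. Otherwise $E_-<a<E_+$, and the two determinant conditions read
\[
\frac{b^2}{a-E_-}\le m-\gamma_-,\qquad \frac{b^2}{E_+-a}\le\gamma_+-m .
\]
Adding them, we obtain
\[
\frac{b^2}{a^2}\le\frac{\gamma_+-\gamma_-}{E_+-E_-}\Big(1-\frac{E_-}a\Big)\Big(\frac{E_+}a-1\Big)
\le\frac{(\gamma_+-\gamma_-)(E_+-E_-)}{4E_+E_-}.
\]
The last step maximizes a quadratic in $1/a$. Now apply \eqref{eq:angle}.

(b) Let $E_-$ and $E_+$ be the minimum and the maximum of $\hat x^HL\hat x$ over $\|\xi\|=1$. The forms of $E_-e_1e_1^H-L$ and $L-E_+e_1e_1^H$ are nonpositive wherever the form of $J$ vanishes. By (F2), \eqref{eq:env} holds for some $\gamma_\pm$. Its $(1,1)$ entries give $\gamma_+-\gamma_-\le E_+-E_-$, so \eqref{eq:envbound} implies \eqref{eq:kapbound}.

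(c) Here the eigenvalues of $D$ are $(\lambda_k-\lambda_i)/(\lambda_k-\lambda)$, $k>i$. We can therefore take orthonormal eigenvectors $\xi,\zeta$ of $D$ for the eigenvalue $\beta$, and define $\hat x,\hat y$ as above. Let $L_-$ and $L_+$ be the two bounds in \eqref{eq:env}, so that $P=L_+-L_-\ge0$. Put
\[
p=\frac{E_-}{E_++E_-},\qquad
v=\sqrt{\frac{p}{E_+-E_-}}\,\hat x+\sqrt{\frac{1-p}{\gamma_+-\gamma_-}}\,\hat y,\qquad
L=L_-+Pvv^HP .
\]
Then $v^HPv=1$, and hence $L_-\le L\le L_+$. This $L$ determines $K^c$, and we take $K=WK^cW^H$. We find $d=a\xi+b\zeta$ with
\[
a=\frac{2E_+E_-}{E_++E_-},\qquad b^2=p(1-p)(E_+-E_-)(\gamma_+-\gamma_-).
\]
Thus $\beta b^2/a^2$ is the right-hand side of \eqref{eq:envbound}, and equality holds in \eqref{eq:angle}.
\end{proof}

For $R=0$, inequality \eqref{eq:kapbound} is equivalent to \eqref{eq:ney} with $\kappa_{i;j}$ in place of $\widehat\kappa_0$. We shall see that an effectively positive definite $K$ then has $\kappa_{i;j}\le\widehat\kappa_0$ for every shift, and that $\kappa_{i;j}\to\Gamma/\gamma$ as $\epsilon\to0$ with $K$ fixed. So \eqref{eq:kapbound} has the range of validity of \eqref{eq:ney} and the limiting factor of \eqref{eq:cbps}.

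The descent condition cannot be weakened, apart from the irrelevant sign of $K$. If neither $K$ nor $-K$ satisfies it, then by connectedness some unit $\xi$ has $\xi^Hd=0$. If $d=0$, the step breaks down. Otherwise $J$ is positive semidefinite on the search plane, and the step makes no progress.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:standing} and $\lambda_i<\lambda_{i;0}<\lambda_{i+1}$, and suppose that Algorithm~\ref{alg} does not stop. Let one of the following conditions hold:
\begin{itemize}
\item[(i)] each $K_{i;j}$ is a descent preconditioner at the level $\lambda_{i;j}$, and $\sum_j1/\kappa_{i;j}=\infty$;
\item[(ii)] each $K_{i;j}$ is effectively positive definite, and $\sum_j1/\cond(K^c_{i;j})=\infty$.
\end{itemize}
Then $\lambda_{i;j}\to\lambda_i$ and $\|r_{i;j}\|_{S^{-1}}^2=O(\epsilon_{i;j})$. In particular, $u_{i;j}$ converges to $u_i$ in direction.
\end{theorem}
\begin{proof}
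The errors decrease, so $\beta$ never exceeds its initial value $\beta_0$. By \eqref{eq:kapbound},
\[
\epsilon_{i;j+1}\le\Big(1+\frac{4}{\beta_0\kappa_{i;j}}\Big)^{-1}\epsilon_{i;j}.
\]
Hence (i) implies $\epsilon_{i;j}\to0$.

Both $M$ and $M-G$ are positive semidefinite, and their forms agree at any $x$ with $x^HGx=0$. For such $x$,
\begin{equation}\label{eq:res}
\|Gx\|\le\big(\|M\|^{1/2}+\|M-G\|^{1/2}\big)(x^HMx)^{1/2}.
\end{equation}
For $x=W^HSu_{i;j}$ we have $\|x\|\le1$, so $x^HMx\le\|M-G\|=O(\epsilon)$. Since $\|r_{i;j}\|_{S^{-1}}=\|Gx\|$, the residual bound follows. Convergence in direction follows because $\lambda_i$ is simple.

It remains to show that (ii) implies (i). Let $x=X\hat x$ with $\hat x=(1,\xi)$ and $\|\xi\|=1$. Then $x^HMx\le\beta_0$, so \eqref{eq:res} bounds $\|Gx\|$ from above, uniformly in $j$ and $\xi$. From $M-G\ge\epsilon I$ we get
\[
\|Y\xi\|^2\le\frac{\xi^H(D-I)\xi}{\epsilon}\le\frac{\beta-1}\epsilon\le\frac{1+c_{\lambda_i}g}{g-\epsilon_{i;0}} .
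\]
As $(Y\xi)^HGx=1$, the norm $\|Gx\|$ is also uniformly bounded away from zero. Therefore $\kappa_{i;j}/\cond(K^c_{i;j})$ is bounded.
\end{proof}

Theorem~3.1 of \cite{cbps} assumes $R=0$ and bounded condition numbers. For $R=0$, case (ii) can also be deduced from \eqref{eq:ney}. Theorem~\ref{thm:conv} shows in addition that errors in $V$ do not limit the accuracy reached, as long as $\nu<\lambda_i$.

\subsection{Rate of convergence}\label{sec:rate}

Fix $H$, $S$, $V$ and $K$. Let $\Phi(\lambda)$ be the supremum of $\lambda_{i;j+1}$ over all $u_{i;j}\in\mathbb C^n$ that are admissible at the level $\lambda$. Put
\[
\mathcal L=\{x\in\mathbb C^N:\|x\|=1,\ x^HGx=0\},\qquad C_\mu=\mu I-K^cG .
\]
The map $x\mapsto C_\mu x$ is, up to scaling, a step with the fixed step size $1/\mu$. Our main theorem no longer requires $\lambda<\lambda_{i+1}$.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:standing}. Let $\lambda\in(\lambda_i,\lambda_{n-1})$ not be an eigenvalue, and let $K$ be a descent preconditioner at the level $\lambda$. Then the supremum $\Phi(\lambda)$ is attained, and
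\begin{equation}\label{eq:minimax}
\Phi(\lambda)=\min_{\mu\in\mathbb R}\ \max_{x\in\mathcal L}\ \varrho(C_\mu x)<\lambda .
\end{equation}
For $\nu<t<\lambda$, we have $\Phi(\lambda)\le t$ if and only if there are real numbers $\mu$ and $m$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
2\mu\,GK^cG-GK^cGK^cG-mG&\ \mu I-GK^c\\[2pt]
\mu I-K^cG&\ (T(t)-G)^{-1}
\end{bmatrix}\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:T}(a), $G$ is nonsingular, with at least one negative and at least two positive eigenvalues. For $x\in\mathcal L$ we have $x^HGC_\mu x=-x^HGK^cGx<0$. Hence
\begin{equation}\label{eq:nonzero}
C_\mu x\ne0\qquad(x\in\mathcal L,\ \mu\in\mathbb R).
\end{equation}
The function $\psi(\mu)=\max_{x\in\mathcal L}\varrho(C_\mu x)$ is therefore continuous. It tends to $\lambda$ as $|\mu|\to\infty$. By \eqref{eq:largemu} and compactness, it is smaller than $\lambda$ for large positive $\mu$. So $\psi$ has a minimum, which is smaller than $\lambda$. By \eqref{eq:sign} and (F2), for $t>\nu$,
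\begin{equation}\label{eq:slemma}
\psi(\mu)\le t\quad\Longleftrightarrow\quad C_\mu^HT(t)C_\mu\le\alpha G\ \mbox{ for some real }\alpha .
\end{equation}
If $t<\lambda$, then $T(t)-G>0$. Taking a Schur complement shows that the matrix inequality in \eqref{eq:slemma} is equivalent to \eqref{eq:lmi} with $m=\mu^2-\alpha$. Thus the last assertion follows from \eqref{eq:minimax}.

From now on let $\mu$ minimize $\psi$, and put $t=\psi(\mu)$ and $C=C_\mu$. By \eqref{eq:step}, $\Phi(\lambda)\le t$. We must find a vector for which the Rayleigh--Ritz procedure does no better than $t$. Choose $\alpha$ as in \eqref{eq:slemma}, and let $\mathcal N$ be the nullspace of the positive semidefinite matrix $\alpha G-C^HT(t)C$. The maximizers of $\varrho(Cx)$ on $\mathcal L$ are exactly the vectors in $\mathcal L\cap\mathcal N$. For such a vector $x$, put $z=Cx$ and $f=T(t)z$. Then
\begin{equation}\label{eq:kkt}
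z^Hf=0,\qquad C^Hf=\alpha Gx .
\end{equation}
We claim that some maximizer also satisfies $x^Hf=0$.

\emph{The case $\alpha\ne0$.} At a maximizer, implicit differentiation gives
\[
\frac{\partial}{\partial\mu}\varrho(C_\mu x)=\frac{2\re(x^Hf)}{-z^HT'(t)z},
\]
and the denominator is positive. Since $\mu$ minimizes $\psi$, (F3) provides a maximizer with $\re(x^Hf)\ge0$ and a maximizer with $\re(x^Hf)\le0$. Apply (F1) on $\mathcal N$ to the Hermitian forms $x^HGx$ and $\re(x^HT(t)Cx)$. We obtain a unit vector in $\mathcal N$ at which both forms vanish, that is, a maximizer with $\re(x^Hf)=0$. By \eqref{eq:kkt},
\[
x=\alpha^{-1}G^{-1}C^Hf=\alpha^{-1}(\mu G^{-1}-K^c)f .
\]
The matrix on the right is Hermitian, so $x^Hf$ is real. Hence $x^Hf=0$.

\emph{The case $\alpha=0$.} Let $\mathcal R$ and $\mathcal K$ be the range and the nullspace of $C$. Now $T(t)$ is negative semidefinite on $\mathcal R$, so $G$ is negative definite there. It follows that $\dim\mathcal R\le N-2$ and $\dim\mathcal K\ge2$. Since $GC=C^HG$, the two subspaces are $G$-orthogonal, and so $\mathbb C^N=\mathcal R\oplus\mathcal K$. The form of $G$ must take a positive value on $\mathcal K$. By \eqref{eq:nonzero} it has no zero on $\mathcal K\setminus\{0\}$, so it is positive definite on $\mathcal K$.

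Take any maximizer and write it as $x_1+x_2$ with $x_1\in\mathcal R$ and $x_2\in\mathcal K$. Then $x_1\ne0$ by \eqref{eq:nonzero}, and $x_1^Hf=0$ because $C^Hf=0$. As $\dim\mathcal K\ge2$, there is $\tilde x_2\in\mathcal K$ with
\[
\tilde x_2^Hf=0,\qquad \tilde x_2^HG\tilde x_2=-x_1^HGx_1 .
\]
The vector $x=x_1+\tilde x_2$ has the same $z$ and $f$, and it satisfies $x^HGx=0$ and $x^Hf=0$. Normalizing it proves the claim.

For the maximizer given by the claim, and for all complex $a$ and $b$,
\[
(ax+bz)^HT(t)(ax+bz)=|a|^2x^HT(t)x\ge|a|^2x^HGx=0 .
\]
Hence $\varrho\ge t$ on $\subspan\{x,z\}=\subspan\{x,K^cGx\}$. By \eqref{eq:step}, the step from the corresponding admissible vector gives $\lambda_{i;j+1}=t$.
\end{proof}

For exact deflation, the last block of \eqref{eq:lmi} is $(\lambda-t)^{-1}I$. The reciprocal of the guaranteed decrease $\lambda-\Phi(\lambda)$ is then the value of a semidefinite program in three real variables. The proof of \eqref{eq:cbps} in \cite{cbps} bounds $\psi(1/\tau)$ by triangle inequalities. Theorem~\ref{thm:exact} shows that passing to a fixed step loses nothing, provided that the step is chosen optimally for the level.

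\medskip

Next we determine the behavior of $\Phi$ near $\lambda_i$. Let $K$ be fixed and effectively positive definite. Let $\gamma$ and $\Gamma$ be the extreme positive eigenvalues of $M^{1/2}K^cM^{1/2}$, and define $\Delta$ and $\tau$ from them as in \eqref{eq:cbps}. For $R=0$ these are the quantities of section~\ref{sec:intro}. Put $q=-T'(\lambda_i)x_*$. Let $\eta_-$ and $\eta_+$ be the norms of the orthogonal projections of $M^{1/2}K^cq$ onto the eigenspaces for $\gamma$ and $\Gamma$, respectively.

\begin{theorem}\label{thm:expand}
Assume \eqref{eq:standing}, and let $K$ be fixed and effectively positive definite. As $\epsilon\to0^+$, the level condition number at $\lambda_i+\epsilon$ tends to $\Gamma/\gamma$. If $\gamma<\Gamma$, then
\begin{equation}\label{eq:expand}
\sqrt{\frac{\Phi(\lambda_i+\epsilon)-\lambda_i}{\epsilon}}=\Delta+\Omega\sqrt\epsilon+o(\sqrt\epsilon),
\end{equation}
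where
\[
\Omega=\frac{\tau}{\sqrt2}\Big[(1+\Delta)^{3/2}\eta_-+(1-\Delta)^{3/2}\eta_+\Big].
\]
\end{theorem}
\begin{proof}
Since $u_i=V(\lambda_iI-\Theta)^{-1}R^Hx_*+Wx_*$, we have $x_*^Hq=\|u_i\|_S^2=1$. Thus $M$ is positive definite on $q^\perp$, and we can choose a basis $Y_0$ of $q^\perp$ with $Y_0^HMY_0=I$. Because $Gx_*=-\epsilon q+O(\epsilon^2)$, the matrix $Y$ can be chosen as $Y_0+O(\epsilon)$. The columns of $Q=M^{1/2}Y_0$ form an orthonormal basis of the range of $M$. With
\[
L_0=Q^HM^{1/2}K^cM^{1/2}Q,\qquad h_0=-Q^HM^{1/2}K^cq,
\]
we obtain
\[
L_{22}=L_0+O(\epsilon),\quad h=\sqrt\epsilon\,h_0+O(\epsilon^{3/2}),\quad w=O(\epsilon),\quad D=I+O(\epsilon).
\]
This proves the first assertion.

For $0\le\vartheta\le1$ we have $T(\lambda_i+\vartheta\epsilon)=(1-\vartheta)M+\vartheta G+O(\epsilon^2)$. Since $\|X\|^2=O(1/\epsilon)$,
\[
X^HT(\lambda_i+\vartheta\epsilon)X=\diag(-\vartheta,I)+O(\epsilon).
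\]
For $\vartheta=\epsilon_{i;j+1}/\epsilon$, this form vanishes at a nonzero vector of the search plane. By \eqref{eq:plane}, $\vartheta\ge\sin^2\varphi-O(\epsilon)$. On the other hand, \eqref{eq:angle} gives $\vartheta\le\beta\sin^2\varphi$. Consequently, uniformly in $\xi$,
\[
\frac{\epsilon_{i;j+1}}{\epsilon}=\chi(\xi,\sqrt\epsilon)+O(\epsilon),
\]
where
\[
\chi(\xi,\omega)=\min_{a\in\mathbb R}\big\|\xi-a\big[L_0\xi+\omega(h_0+(h_0^H\xi)\xi)\big]\big\|^2 .
\]
The function $\chi$ is smooth for unit $\xi$ and small $|\omega|$.

We have $\chi(\xi,0)\le\|\xi-\tau L_0\xi\|^2\le\Delta^2$. Equality holds throughout exactly when $\xi$ lies in the sum of the two extreme eigenspaces of $L_0$ and $\xi-\tau L_0\xi$ is orthogonal to $L_0\xi$. This means that
\[
\xi=\sqrt{\tfrac{1+\Delta}2}\,v_-+\sqrt{\tfrac{1-\Delta}2}\,v_+ ,
\]
where $v_-$ and $v_+$ are unit eigenvectors for $\gamma$ and $\Gamma$. At such a point the minimizing $a$ is $\tau$, and
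\begin{align*}
\partial_\omega\chi(\xi,0)
&=-2\tau\re\big[(\xi-\tau L_0\xi)^H(h_0+(h_0^H\xi)\xi)\big]\\
&=-\sqrt2\,\tau\Delta\re\big[(1+\Delta)^{3/2}v_-^Hh_0-(1-\Delta)^{3/2}v_+^Hh_0\big].
\end{align*}
The maximum of this expression over $v_\pm$ is $2\Delta\Omega$. By (F3), $\max_\xi\chi(\xi,\omega)=\Delta^2+2\Delta\Omega\,\omega+o(\omega)$ as $\omega\to0^+$. Taking square roots gives \eqref{eq:expand}.
\end{proof}

For $R=0$ we have $\eta_-^2+\eta_+^2\le u_i^HSKM_0KSu_i\le\theta_{i;j}$. The Cauchy--Schwarz inequality then gives
\[
\Omega\le\tau\sqrt{(1+3\Delta^2)\theta_{i;j}}<\tau(1+\Delta)\sqrt{\theta_{i;j}} .
\]
The last expression is the coefficient of $\sqrt{\epsilon_{i;j}}$ in the bracket of \eqref{eq:cbps}. So that coefficient is too large whenever $\Delta>0$.

\section{Shift-and-invert preconditioners}\label{sec:opt}

Let $\nu<\sigma<\lambda_i$. Then $T(\sigma)>0$. By \eqref{eq:block}, the preconditioner $K=(H-\sigma S)^{-1}$ has $K^c=T(\sigma)^{-1}$, so it is effectively positive definite even if $V$ is inexact. For a general effectively positive definite $K$, let $\kappa_\sigma$ be the ratio of the extreme eigenvalues of $K^cT(\sigma)$. The next theorem uses no other information about $K$.

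\begin{theorem}\label{thm:shift}
Assume \eqref{eq:standing} and $\lambda_i<\lambda_{i;j}<\lambda_{i+1}$, and let $K$ be effectively positive definite. Let $\sigma=\lambda_i-s$ with $s>0$, and assume $\sigma>\nu$ unless $R=0$. Put $\epsilon=\epsilon_{i;j}$, $c=c_\sigma$ and
\[
\widehat\kappa=\kappa_\sigma\,\frac{g_n(g+s)}{g(g_n+s)}\cdot\frac{1+c\epsilon}{1-cs}.
\]
Then $\kappa_{i;j}\le\widehat\kappa$, and
\begin{equation}\label{eq:shift}
\frac{\epsilon_{i;j+1}}{\epsilon_{i;j}-\epsilon_{i;j+1}}\le
\frac{(1+c\epsilon)g}{g-\epsilon}\cdot\frac{s}{s+\epsilon}\cdot
\frac{\widehat\kappa-1}{4\widehat\kappa}
\Big(\widehat\kappa-1+\frac\epsilon g-\frac{\widehat\kappa\,\epsilon}{g_n}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Note that $cs<1$ and $c\ge c_{\lambda_i}$. Scale $K$ so that $T(\sigma)^{-1}\le K^c\le\kappa_\sigma T(\sigma)^{-1}$. Parts (b) and (c) of Proposition~\ref{prop:T}, applied at the points $\sigma<\lambda_i<\lambda$, give
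\[
\epsilon(1-cs)T(\sigma)+s(1+c\epsilon)G\ \le\ (s+\epsilon)M\ \le\ \epsilon T(\sigma)+sG .
\]
For $R=0$ these are identities, valid for every $\sigma$. With $B=(M-G)/\epsilon$ and $s'=s(1+c\epsilon)/(1-cs)$, they become
\[
M+sB\le T(\sigma)\le M+s'B .
\]
Hence $(M+s'B)^{-1}\le K^c\le\kappa_\sigma(M+sB)^{-1}$. Since $X^HG=JX^{-1}$, for every $a>0$ we have
\[
X^HG(M+aB)^{-1}GX=\diag\Big(\frac\epsilon a,\ \Big[D+\frac a\epsilon(D-I)\Big]^{-1}\Big).
\]
By Lemma~\ref{lem:angle}(a), the spectrum of $D$ lies between $g_n/(g_n-\epsilon)$ and $(1+c\epsilon)g/(g-\epsilon)$. It follows that
\[
\diag(\epsilon/s',\gamma_-I)\le L\le\diag(\kappa_\sigma\epsilon/s,\gamma_+I),
\]
where
\[
\gamma_-=\frac{1-cs}{1+c\epsilon}\cdot\frac{g-\epsilon}{g+s},\qquad
\gamma_+=\kappa_\sigma\frac{g_n-\epsilon}{g_n+s}.
\]
This is \eqref{eq:env} with
\[
E_-=\frac{1-cs}{1+c\epsilon}\cdot\frac{g(s+\epsilon)}{s(g+s)},\qquad
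E_+=\kappa_\sigma\frac{g_n(s+\epsilon)}{s(g_n+s)} .
\]
These numbers satisfy
\[
\frac{E_+}{E_-}=\widehat\kappa,\qquad
\frac{\gamma_-}{E_-}=\frac s{s+\epsilon}\Big(1-\frac\epsilon g\Big),\qquad
\frac{\gamma_+}{E_+}=\frac s{s+\epsilon}\Big(1-\frac\epsilon{g_n}\Big).
\]
Both assertions now follow from Theorem~\ref{thm:closed}(a).
\end{proof}

\begin{remark}
Let $R=0$, so that $\widehat\kappa=\widehat\kappa_0$. Estimate \eqref{eq:ney} says that the left-hand side of \eqref{eq:shift} is at most $\frac g{g-\epsilon}\frac{(\widehat\kappa-1)^2}{4\widehat\kappa}$. If $\kappa_\sigma>1$, the right-hand side of \eqref{eq:shift} is this quantity multiplied by
\[
1-\frac{\epsilon}{s+\epsilon}\cdot\frac{(\kappa_\sigma-1)(1+s/g)}{\widehat\kappa-1}<1 .
\]
Thus \eqref{eq:ney} is strictly improved at every level, with the same data. The gain can be arbitrarily large, since this factor tends to zero as $s\to0$ with the other data fixed.
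\end{remark}

\begin{remark}
Let $\lambda_{i;0}<\lambda_{i+1}$, and let the preconditioners be effectively positive definite. Suppose that $\kappa_{\sigma_j}$ is bounded for shifts $\sigma_j=\lambda_i-s_j$ with $0<s_j\to0$. Then $\widehat\kappa$ is eventually bounded, and the method converges by Theorem~\ref{thm:conv}. By \eqref{eq:shift},
\[
\epsilon_{i;j+1}=O\Big(\frac{s_j\,\epsilon_{i;j}}{s_j+\epsilon_{i;j}}\Big).
\]
If $s_j=o(\epsilon_{i;j})$, the convergence is superlinear even though $\kappa_{\sigma_j}$ need not tend to one.
\end{remark}

\begin{remark}
For $K_{i;j}=(H-\sigma_jS)^{-1}$ with $0<s_j\to0$, we have $\widehat\kappa-1=O(s_j+\epsilon_{i;j})$. Hence
\[
\epsilon_{i;j+1}=O\big(s_j(s_j+\epsilon_{i;j})\,\epsilon_{i;j}\big).
\]
For example, fix $\ell\in(\lambda_i,\lambda_{i+1}]$, start with $\lambda_{i;0}$ sufficiently close to $\lambda_i$, and take
\[
\sigma_j=\lambda_{i;j}-\frac{2\|r_{i;j}\|_{S^{-1}}^2}{\ell-\lambda_{i;j}} .
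\]
Temple's inequality $\epsilon_{i;j}(\lambda_{i+1}-\lambda_{i;j})\le\|r_{i;j}\|^2_{S^{-1}}$ (see \cite{kato}) and \eqref{eq:res} give $\epsilon_{i;j}\le s_j=O(\epsilon_{i;j})$. Therefore $\epsilon_{i;j+1}=O(\epsilon_{i;j}^3)$. For exact deflation, superlinear convergence with a residual-based shift is \cite[Theorem~4.1]{cbps}, and the cubic order follows from \eqref{eq:ney}. Here it holds for every fixed $V$ with $\nu<\lambda_i$.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples are solved in closed form. The first compares the exact rate with the earlier estimates, and the second shows the effect of inexact deflation.

\begin{example}
Let $i=1$, $S=I$, $H=\diag(0,1,1)$ and
\[
K=\begin{bmatrix}1&a&0\\a&1&0\\0&0&1\end{bmatrix},\qquad 0<a<1 .
\]
At the level $\epsilon\in(0,1)$ we have $w=\epsilon$, $L_{22}=(1-\epsilon)I$ and $\|h\|^2=a^2\epsilon(1-\epsilon)$. Also $D=\beta I$ with $\beta=1/(1-\epsilon)$. So \eqref{eq:angle} is an equality, with
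\[
\tan^2\varphi=\frac{\|h\|^2-|h^H\xi|^2}{(1+2\re h^H\xi)^2}.
\]
The maximum is $\|h\|^2/(1-4\|h\|^2)$, attained at $h^H\xi=-2\|h\|^2$. Therefore
\[
\frac{\Phi(\epsilon)}{\epsilon}=\frac{a^2\epsilon}{1-3a^2\epsilon+4a^2\epsilon^2}.
\]
In \eqref{eq:cbps} we have $\Delta=0$, $\tau=1$, $\theta_{i;j}=1+a^2$ and $\delta_{i;j}=1+a$. In \eqref{eq:ney}, the infimum of $\widehat\kappa_0$ over all shifts is $(1+a)/(1-a)$. For $a=3/4$, the resulting bounds on $\epsilon_{i;j+1}/\epsilon_{i;j}$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\epsilon_{i;j}$&$0.01$&$0.04$&$0.16$&$0.64$\\ \hline
estimate \eqref{eq:cbps}&$0.0212$&$0.1352$&$5.1653$&not applicable\\
estimate \eqref{eq:ney}, infimum over shifts&$0.5650$&$0.5725$&$0.6048$&$0.7813$\\
exact worst case&$0.0057$&$0.0240$&$0.1143$&$0.4278$
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $i=2$, $S=K=I$, $H=\diag(-1,0,1,1)$ and $V=[\cos\phi\ \ 0\ \ \sin\phi\ \ 0]^\top$ with $0<\phi<\pi/4$. Then $\nu=-\cos2\phi<\lambda_2$. In a suitable basis $W$, we have $M=\diag(0,1/\cos2\phi,1)$, so $\Delta=\tan^2\phi$. By Theorem~\ref{thm:conv}, the method converges to the exact eigenpair from every initial level in $(0,1)$. By Theorem~\ref{thm:expand}, the limiting worst-case factor is $\tan^4\phi$. It tends to zero as the deflation becomes exact, and to one as $\nu\to\lambda_2$. Thus the rate does depend on the accuracy of $V$, although the limit does not.
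\end{example}

\section{Conclusion}\label{sec:concl}

For descent preconditioners and deflation vectors with Ritz values below $\lambda_i$, we identified the worst case of one PSD-id step with that of the best fixed step, and characterized it by a linear matrix inequality. This holds at every level in $(\lambda_i,\lambda_{n-1})$ that is not an eigenvalue. On $(\lambda_i,\lambda_{i+1})$ we also obtained closed-form estimates and a convergence theorem.

The exactness statement concerns one step and complex iterates. For real data and real iterates, $\Phi$ remains an upper bound, but we have not shown that it is always attained. We also do not claim that the worst case recurs at consecutive steps.

\end{document}
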